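\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{On Uniform Sampling for Regularized Loss Minimization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Curtin, Im, Moseley, Pruhs and Samadian showed that a small uniform sample is a coreset for regularized loss minimization whenever the loss and the regularizer satisfy a scaling condition. Their proof invokes the sensitivity sampling theorem, which in turn rests on the optimal sampling bound for set systems of bounded VC-dimension. We give a short proof of their theorem, with its stated constant, that cites only the Sauer--Shelah lemma. The main observation is that the probability that a random probe misses the difference of two sets cancels the exponential moment of the sampling error on that difference. This makes packing numbers unnecessary, and with them the preliminary sampling theorem from which the simplest earlier proof starts.
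\end{abstract}

\section{Introduction}

An instance of regularized loss minimization (RLM) has points $x_1,\dots,x_n\in\Re^d$ with labels $y_1,\dots,y_n\in\{-1,1\}$. It asks for a hypothesis $\beta\in\Re^d$ that minimizes
\[
F(\beta)=\sum_{i=1}^n \ell(-y_i\beta\cdot x_i)+\lambda\, r(R\beta).
\]
Here the loss $\ell\ge 0$ is nondecreasing, the regularizer $r$ is nonnegative, $\lambda>0$, and $R=\max_i\norm{x_i}_2$. Logistic regression has $\ell(z)=\log(1+e^z)$, and the soft-margin support vector machine (SVM) has $\ell(z)=\max(0,1+z)$.

A \emph{coreset} is a weighted subset of the data that preserves every value $F(\beta)$ up to a small relative error. Curtin, Im, Moseley, Pruhs and Samadian~\cite{CIMPS} proved that a uniform sample is a coreset, provided that the regularizer keeps pace with the loss as $\beta$ grows. This is useful because a uniform sample is easy to draw even from streamed, distributed or relational data. Their sample has size
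\[
\frac{10S}{\eps^2}\Big(\Delta\log S+\log\frac1\delta\Big),
\]
where $\eps$ is the error, $\delta$ is the failure probability, $\Delta$ bounds the VC-dimension, and $S=O(1+n/\lambda)$ for a fixed loss and regularizer. Our aim is a short proof of this theorem from first principles.

\medskip
\noindent\textbf{Our Results:}
We prove the main theorem of~\cite{CIMPS} in full, for every $\lambda>0$ and with the constant $10$. Apart from the Sauer--Shelah lemma, the tools are Jensen's inequality and a quadratic upper bound on $e^x$. Section~\ref{sec:ub} reduces the theorem to a statement about counting sample points in sets. Section~\ref{sec:sets} proves that statement.

The idea is to thin a family of sets repeatedly, each time merging the sets that agree on a fresh random probe. Suppose that two sets differ in a region that receives $m$ sample points on average. The difference of their sampling errors has exponential moment at most $e^{t^2m}$ at parameter $t\le1$. A probe $t^2$ times as large as the sample misses the region with probability at most $e^{-t^2m}$. The product is at most $1$ whatever $m$ is. So we never have to show that merged sets are close.

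\medskip
\noindent\textbf{Related Work on Coresets:}
The proof in~\cite{CIMPS} bounds the sensitivity of each point and then cites the sensitivity sampling theorem~\cite{FL,BFL}. That theorem rests on the sampling bound of Li, Long and Srinivasan~\cite{LLS} (see also~\cite{HS}), which holds most of the difficulty.

The simplest complete route that we know of uses two later papers. Alishahi and Phillips~\cite{AP}, following~\cite{FSS}, derive sensitivity sampling from~\cite{LLS} by integrating over level sets. Csik\'os and Mustafa~\cite{CM} reprove the bound of~\cite{LLS} in four steps. They prove by induction a weaker sampling theorem with an extra $\log(1/\eps)$, deduce a packing lemma, chain through maximal packings using three kinds of Chernoff estimate, and compose two rounds of sampling. Both papers state their theorems with unspecified constants, and the first step of~\cite{CM} is carried out with the constant $318$.

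Our Section~\ref{sec:ub} merges the case distinction of~\cite{CIMPS} with the level-set integral of~\cite{FSS,AP}. The simplification lies in Section~\ref{sec:sets}. It is still a chaining argument, and it uses a ghost sample. But it has no preliminary sampling theorem, no packing lemma and no composition of approximations, and one moment inequality serves every scale.

Several of its ingredients are borrowed. Ghost samples are due to Vapnik and Chervonenkis~\cite{VC}, and Devroye~\cite{Dev} used ones larger than the real sample. Dudley~\cite{Dud} separated sets by a random probe in order to bound packing numbers, which he then used for chaining. Subtracting a variance term inside a maximum is the offset device of~\cite{LRS}. Bounding a maximum conditionally on an event appears in Massart's notes~\cite{Mas}. What we have not seen before is the use of the probes as the chain itself, with the cancellation described above in place of a bound on distances.

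Two recent papers are close in subject but do not give the theorem. Alishahi, Munteanu, Omlor and Phillips~\cite{AMOP} obtain dimension-free sample sizes for Lipschitz losses and the standard norm regularizers, whereas here $\ell$ need not be continuous. Portier~\cite{Por} gives elementary proofs of relative deviation bounds. He too symmetrizes by Jensen's inequality, and he uses a similar cancellation for the sets that the sample misses. His bounds use a single scale and so retain the $\log(1/\eps)$.

\section{Preliminaries}

Logarithms are natural, and $[n]=\{1,\dots,n\}$. Put $f_i(\beta)=\ell(-y_i\beta\cdot x_i)+\lambda r(R\beta)/n$, so that $F=\sum_i f_i$. As in~\cite{CIMPS}, a \emph{uniform sample} $C$ of size $q$ consists of $q$ independent uniform draws from $[n]$, counted with multiplicity. With weight $n/q$ on each draw, it is an \emph{$\eps$-coreset} if
\begin{equation}\label{eq:coreset}
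\Big|\frac nq\sum_{i\in C}f_i(\beta)-F(\beta)\Big|\le\eps F(\beta)\qquad\text{for all }\beta .
\end{equation}
For $\sigma\ge0$ and $\tau>0$, the \emph{$(\sigma,\tau)$-scaling condition} requires that $\ell(-\sigma)>0$, and that $r(\beta)\ge\tau\,\ell(\norm{\beta}_2)$ whenever $\norm{\beta}_2\ge\sigma$.

A family $\cA$ of sets \emph{shatters} a set $T$ if every subset of $T$ equals $A\cap T$ for some $A\in\cA$. Its \emph{VC-dimension} is the largest size of a set that it shatters. The VC-dimension of the loss $\ell$ is that of the sets $\{x:\ell(\beta\cdot x)\ge t\}$, as $\beta$ and $t$ vary. It is at least $1$, since these sets include $\emptyset$ and $\Re^d$.

\begin{lemma}[Sauer~\cite{Sau}, Shelah~\cite{She}]\label{lem:sauer}
If $\cA$ has VC-dimension at most $\Delta$ and $|T|\le k$, then there are at most $\sum_{i\le\Delta}\binom ki$ distinct sets $A\cap T$ with $A\in\cA$.
\end{lemma}

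For $0<z\le1$, the binomial theorem bounds this count by
\begin{equation}\label{eq:sauer}
\sum_{i\le\Delta}\binom ki\le z^{-\Delta}(1+z)^k\le z^{-\Delta}e^{zk}.
\end{equation}

For $A\subseteq[n]$, let $p(A)=|A|/n$, and let $c(A)$ be the number of draws of $C$ that lie in $A$. The following is an explicit form of the bound of~\cite{LLS}. We prove it in Section~\ref{sec:sets}.

\begin{theorem}\label{thm:sets}
Let $\cA$ be a nonempty family of subsets of $[n]$ with VC-dimension at most $\Delta$, where $\Delta\ge1$. Let $K>0$, $S=K+2$ and $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, a uniform sample of size $q\ge\frac{10S}{\eps^2}(\Delta\log S+\log\frac1\delta)$ satisfies
\begin{equation}\label{eq:sets}
\Big|\frac{c(A)}q-p(A)\Big|\le\eps\Big(p(A)+\frac1K\Big)\qquad\text{for all }A\in\cA .
\end{equation}
\end{theorem}

\section{Upper Bound for Regularized Loss Minimization}
\label{sec:ub}

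We now state and prove the main theorem, which is Theorem~3 of~\cite{CIMPS}.

\begin{theorem}\label{thm:main}
Consider an RLM instance in which $\ell$ and $r$ obey the $(\sigma,\tau)$-scaling condition and $\ell$ has VC-dimension at most $\Delta$. Let $\eps,\delta\in(0,1)$ and
\[
S=\frac{n}{\tau\lambda}+\frac{\ell(\sigma)}{\ell(-\sigma)}+1 .
\]
With probability at least $1-\delta$, a uniform sample of size $q\ge\frac{10S}{\eps^2}(\Delta\log S+\log\frac1\delta)$, with weights $n/q$, is an $\eps$-coreset.
\end{theorem}

\begin{proof}
Let $\cA$ consist of the sets $\{i:\ell(-y_i\beta\cdot x_i)\ge t\}$. If $\cA$ shatters a set of indices, then the corresponding vectors $-y_ix_i$ are distinct and are shattered by the sets $\{x:\ell(\beta\cdot x)\ge t\}$. So $\cA$ has VC-dimension at most $\Delta$. By Theorem~\ref{thm:sets} it suffices to derive \eqref{eq:coreset} from \eqref{eq:sets}, where
\[
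K=S-2=\frac{n}{\tau\lambda}+\Big(\frac{\ell(\sigma)}{\ell(-\sigma)}-1\Big).
\]
The first summand is positive and the second is nonnegative.

Fix $\beta$ and put $s=R\norm{\beta}_2$. Since $|\beta\cdot x_i|\le s$, every $f_i(\beta)$ lies between
\[
a=\ell(-s)+\lambda r(R\beta)/n\qquad\text{and}\qquad b=\ell(s)+\lambda r(R\beta)/n .
\]
We have $b-a\le Ka$, because
\begin{align*}
b-a&\le\ell(s)\le\frac{r(R\beta)}{\tau}\le\frac{n}{\tau\lambda}\,a&&\text{if }s\ge\sigma,\\
b-a&\le\ell(\sigma)-\ell(-\sigma)\le\Big(\frac{\ell(\sigma)}{\ell(-\sigma)}-1\Big)a&&\text{if }s<\sigma .
\end{align*}
The sets $A_v=\{i:f_i(\beta)\ge v\}$ belong to $\cA$, and $f_i(\beta)=a+\int_a^b\mathbf 1[i\in A_v]\,dv$. Averaging this identity over $C$ and over $[n]$ gives
\begin{align*}
\Big|\frac1q\sum_{i\in C}f_i(\beta)-\frac{F(\beta)}n\Big|
&\le\int_a^b\Big|\frac{c(A_v)}q-p(A_v)\Big|\,dv\\
&\le\eps\Big(\frac{F(\beta)}n-a+\frac{b-a}K\Big)&&\text{by \eqref{eq:sets}}\\
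&\le\eps\,\frac{F(\beta)}n&&\text{since }b-a\le Ka.\qedhere
\end{align*}
\end{proof}

\begin{corollary}
Let $\ell$ be the logistic or the SVM loss, and let $r(\beta)$ be $\norm{\beta}_1$, $\norm{\beta}_2$ or $\norm{\beta}_2^2$. Then the conclusion of Theorem~\ref{thm:main} holds with $\Delta=d+1$ and any $S\ge6n/\lambda+4$. In particular it holds with the value $12n/\lambda+6$ of \cite[Corollary~4]{CIMPS}.
\end{corollary}

\begin{proof}
Halfspaces in $\Re^d$ have VC-dimension $d+1$. Both losses satisfy $0<\ell(\frac12)\le3\,\ell(-\frac12)$, and $\ell(z)\le1+z\le6\min(z,z^2)$ for $z\ge\frac12$. As $\norm{\beta}_1\ge\norm{\beta}_2$, we may take $\sigma=\frac12$ and $\tau=\frac16$.
\end{proof}

\section{Upper Bound for Set Systems}
\label{sec:sets}

It remains to prove Theorem~\ref{thm:sets}. Put $w=\eps^2q/(10K)$. The assumption on $q$ says that $w\ge\frac{S}{S-2}(\Delta\log S+\log\frac1\delta)$. Also $S\log S\ge2.5(S-2)$, since the minimum of $S\log S-2.5S$ is $-e^{3/2}>-5$. Hence
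\begin{equation}\label{eq:w}
\Delta\log S+\log\frac1\delta\le w\qquad\text{and}\qquad\Delta\le0.4\,w .
\end{equation}

We generate the sample as follows. Fill a table of $q$ rows and $10$ columns with independent uniform entries from $[n]$. Independently, mark one uniformly random cell in each row. The marked entries form the uniform sample $C$. For $A\subseteq[n]$, let $m(A)$ be one tenth of the number of cells whose entry lies in $A$. Define
\[
D(A)=c(A)-m(A)\qquad\text{and}\qquad W=\max_{A\in\cA}\big(\eps|D(A)|-0.8\,\eps^2m(A)\big).
\]

\begin{lemma}\label{lem:lower}
If $C$ violates \eqref{eq:sets}, then $\E[W\mid C]>8w$.
\end{lemma}

\begin{lemma}\label{lem:upper}
If an event $\cE$ has probability at least $\delta$, then $\E[W\mid\cE]<8w$.
\end{lemma}

Together the lemmas show that the event that \eqref{eq:sets} fails has probability less than $\delta$, which proves Theorem~\ref{thm:sets}.

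\subsection*{Proof of Lemma~\ref{lem:lower}}

Fix $C$ and a set $A\in\cA$ for which $h=c(A)-qp(A)$ satisfies $|h|>\eps q(p(A)+1/K)$. The $9q$ unmarked entries are still uniform. So the conditional mean of $m(A)$ is $qp(A)+0.1h$, and that of $D(A)$ is $0.9h$. Using $\eps<1$, we get
\[
\E[W\mid C]\ge0.9\,\eps|h|-0.8\,\eps^2\big(qp(A)+0.1|h|\big)
\ge0.8\,\eps\big(|h|-\eps qp(A)\big)>\frac{0.8\,\eps^2q}K .
\]
The last expression equals $8w$. \qed

\subsection*{Proof of Lemma~\ref{lem:upper}}

We need one moment bound. Write $A\triangle B$ for the symmetric difference of $A$ and $B$.

\begin{observation}\label{obs:mgf}
Fix the table, sets $A,B\subseteq[n]$, and $t\in[-1,1]$. Over the choice of the marks,
\[
\E\,e^{t(D(A)-D(B))}\le e^{0.8\,t^2m(A\triangle B)} .
\]
\end{observation}

\begin{proof}
Let $g=\mathbf 1_A-\mathbf 1_B$, and let $\mu_k$ and $\nu_k$ be the averages of $g$ and $g^2$ over the entries of row $k$. Since $e^x\le1+x+0.8x^2$ for $|x|\le1$, the average of $e^{tg}$ over that row is at most $\exp(t\mu_k+0.8t^2\nu_k)$. Multiply over the rows, and use $\sum_k\mu_k=m(A)-m(B)$ and $\sum_k\nu_k=m(A\triangle B)$.
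\end{proof}

\noindent\textbf{Thinning the family.}
Let $t_j=10^j\eps$, and let $J\ge1$ be the first index with $t_J\ge1$. The \emph{probe} $T_J$ is the set of all $10q$ cells. For $1\le j<J$, the probe $T_j$ consists of $\lceil qt_j^2\rceil$ cells drawn uniformly with replacement, independently of everything else. Since $q\eps^2\ge1$,
\[
|T_j|\le10\,qt_j^2=100^{j+1}Kw\qquad\text{for }1\le j\le J .
\]
Two sets $A$ and $B$ \emph{agree on} $T_j$ if no cell of $T_j$ has its entry in $A\triangle B$.

Start from $\cA_{J+1}=\cA$. For $j=J,\dots,1$, split $\cA_{j+1}$ into classes of sets that agree on $T_j$. From each class keep one representative with the least value of $m$, breaking ties by a fixed order. The representatives form $\cA_j$. Thus $\cA_j$ depends only on the table and on $T_j,\dots,T_J$.

Lemma~\ref{lem:sauer} and \eqref{eq:sauer}, applied to the entries of $T_j$ with $z=100^{-(j+1)}/S$, give
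\[
|\cA_j|\le N_j:=S^\Delta\,100^{(j+1)\Delta}\,e^w .
\]
By \eqref{eq:w}, and because $2\cdot100^k\le e^{5k}$ for $k\ge2$,
\begin{equation}\label{eq:count}
\log(2N_j/\delta)\le2w+5(j+1)\Delta\le(2j+4)\,w .
\end{equation}

\noindent\textbf{The cancellation.}
Define
\[
U_0=\sum_{A\in\cA_1}e^{\eps|D(A)|-0.8\,\eps^2m(A)},
\qquad
U_j=\sum_{\substack{(A,B)\in\cA_{j+1}\times\cA_{j+1}\\ A,B\text{ agree on }T_j}}e^{t_j(D(A)-D(B))}\quad(1\le j<J).
\]
The marks are independent of the table and the probes. So Observation~\ref{obs:mgf}, with $B=\emptyset$ and $t=\pm\eps$, gives $\E\,U_0\le2N_1$.

For $1\le j<J$, condition on the table and on $T_{j+1},\dots,T_J$. This fixes $\cA_{j+1}$, while $T_j$ and the marks remain independent. A random cell has its entry in $A\triangle B$ with probability $m(A\triangle B)/q$. As $t_j<1$, Observation~\ref{obs:mgf} shows that the expected contribution of a pair $(A,B)$ to $U_j$ is at most
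\[
\Big(1-\frac{m(A\triangle B)}q\Big)^{\lceil qt_j^2\rceil}e^{0.8\,t_j^2m(A\triangle B)}
\le e^{-t_j^2m(A\triangle B)}\,e^{0.8\,t_j^2m(A\triangle B)}\le1 .
\]
Hence $\E\,U_j\le N_{j+1}^2$.

\medskip
\noindent\textbf{Summing over the scales.}
Take any $A\in\cA$. Put $A_{J+1}=A$, and let $A_j\in\cA_j$ be the representative of $A_{j+1}$. Then $D(A_J)=D(A)$, because $T_J$ contains every cell, and $m(A_1)\le m(A)$ by the choice of representatives. For $1\le j<J$, both orderings of the pair $A_j,A_{j+1}$ occur in $U_j$, so $t_j|D(A_{j+1})-D(A_j)|\le\log U_j$. Therefore
\begin{align*}
\eps|D(A)|-0.8\,\eps^2m(A)
&\le\eps|D(A_1)|-0.8\,\eps^2m(A_1)+\sum_{j=1}^{J-1}\eps\,|D(A_{j+1})-D(A_j)|\\
&\le\sum_{j=0}^{J-1}10^{-j}\log U_j .
\end{align*}
The last sum does not depend on $A$, so it bounds $W$. Each $U_j$ is positive, and Jensen's inequality gives $\E[\log U_j\mid\cE]\le\log\E[U_j\mid\cE]\le\log(\E\,U_j/\delta)$. With \eqref{eq:count} we conclude that
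\begin{align*}
\E[W\mid\cE]&\le\log\frac{2N_1}\delta+\sum_{j=1}^{J-1}10^{-j}\log\frac{N_{j+1}^2}\delta\\
&\le6w+\sum_{j\ge1}10^{-j}(4j+12)\,w=\Big(6+\frac{40}{81}+\frac43\Big)w<8w .
\end{align*}
This proves Lemma~\ref{lem:upper}, and with it Theorems~\ref{thm:sets} and~\ref{thm:main}. \qed

\end{document}
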